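# MODEL VALIDATION AND SELF-FULFILLING OVERFITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many irrelevant regressors survive model validation when the regressors in use feed back into the data. We study the small gain limit for nested linear models that all contain the self-confirming equilibrium. Beliefs are confined to a neighborhood of that equilibrium, and the $K$ irrelevant regressors share a feedback coefficient $\alpha<1$. For a vanishing rejection threshold, we find the long-run frequency of every model exactly. With a penalty $c>1$ per regressor and $K\to\infty$, there is a sharp transition at $c^*=-\log(1-\alpha)/\alpha$. Above $c^*$ the agent keeps boundedly many irrelevant regressors on average, below $c^*$ he keeps all but boundedly many, and at $c^*$ their number is asymptotically uniform. For $0<\alpha<1$ and $c\neq c^*$, the same dichotomy holds for every sufficiently large threshold. In Sargent's Phillips curve model, Akaike's criterion falls on the overfitting side once the slope exceeds about 1.98.

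JEL Classification Numbers: C52, D83, E59

## 1. Introduction

Most theories of adaptive learning fix the regression that agents run. Cho and Kasa (2006) let the agent question it. In the version of their *validation dynamics* that they implement (their Section 2.2.4), he proceeds as follows:

(1) He fits every model on a finite menu by discounted least squares, and scores each with an information criterion.

(2) He keeps his current model unless it trails the best one by a threshold $\rho$, in which case he adopts the best one.

(3) He acts on the model he holds, and his action affects the next observation.

For a nested menu of Phillips curves, they argue that the smallest model is dominant. They also note that order selection in adaptive control calls for a heavier complexity penalty than it does with exogenous data. These observations suggest a question. *How heavy must the penalty be for validation to keep the model small?*

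The difficulty is that an irrelevant regressor ceases to be irrelevant once it is used. While unused, it improves the fit by 1 on average, in units in which Akaike's criterion (AIC) charges 2. Once it is used, a fraction $\alpha$ of its estimated coefficient comes true, and the average improvement rises to $1/(1-\alpha)$. If the penalty $c$ per regressor lies between these numbers, small and large models both tend to confirm themselves.

We show that the dividing line is
$$c^*(\alpha)=\frac1\alpha\log\frac1{1-\alpha}.$$
Our setting has $K$ irrelevant regressors, added in a fixed order, with a common feedback coefficient $\alpha<1$. The gain tends to zero before $K$ grows, and a projection facility keeps beliefs near the equilibrium.

For a vanishing threshold, the long-run frequency of the model with $k$ irrelevant regressors is proportional to
$$e^{\alpha(c^*-c)k/2}\times\mathsf P(\text{model }k\text{ passes the test on its own data}).$$
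For $c>1$ and a long menu, the agent therefore stays near the smallest model if $c>c^*$, stays near the largest if $c<c^*$, and spreads his time uniformly if $c=c^*$. A positive threshold makes the choice of model depend on history, and the formula no longer applies. Nevertheless, for $0<\alpha<1$ and $c\ne c^*$, we prove that the same line governs every sufficiently large threshold.

For AIC the critical feedback is $\alpha\approx0.797$, well inside the E-stable region. In the model of Sargent (1999) we find $\alpha=\theta^2/(1+\theta^2)$, where $\theta$ is the slope of the Phillips curve. A steep enough curve thus leads the government to use almost every lag it is offered.

There is related work in two literatures. With exogenous data, Shibata (1976) and Woodroofe (1982) showed that the order chosen by AIC is asymptotically the location of the maximum of a random walk. Birgé and Massart (2007) identified a minimal penalty, equal to 1 in our units, below which very large models are chosen. Our formulas reduce to that distribution and that penalty at $\alpha=0$.

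With endogenous data, Cho and Kasa (2006, 2015) characterize dominant models by large deviation rate functions. Proposition 4.1 of the earlier paper ranks nested models by how rarely their coefficients leave a fixed neighborhood of the equilibrium. Under (1)–(3), rejections occur at distances that vanish with the gain, and we show that the model in use need not follow that ranking. Closest in spirit are Evans, Honkapohja, Sargent, and Williams (2013) and Cho and Kasa (2017), where feedback lets a model with drifting parameters displace one with constant parameters. Branch and Evans (2007) study switching among underparameterized models. Ba (2021) and Jin (2026) study Bayesian agents who switch models. None of these papers gives the distribution of model size or the critical penalty.

Two of our ingredients have precedents. Wyart and Bouchaud (2007) obtain a Gibbs distribution for a self-fulfilling correlation estimated with a constant gain. They have no model selection, and their transition occurs where the equilibrium loses stability. Reweighting a random path by a function of its maximum is a familiar device in probability (Roynette and Yor (2009)).

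Section 2 sets up the model. Section 3 derives the small gain limit and the long-run frequencies. Section 4 contains examples, Section 5 treats large thresholds, and Section 6 concludes.

## 2. Validation Dynamics with Nested Models

**2.1. General Description.** The agent regresses a scalar $y_t$ on components of $X_t\in\mathbb R^{d+K}$. Model $k\in\{0,\dots,K\}$ uses the first $d+k$ components. We measure $y_t$ net of its equilibrium regression on the first $d$ components, so the self-confirming belief is $b=0$ in every model. When the agent acts on the belief $b_{t-1}\in\mathbb R^{d+K}$, the actual law of motion is
$$y_t=a_t+\varepsilon_t,\qquad a_t=T(b_{t-1})'X_t,\qquad X_t=X^0_t+\sum_{i=0}^{\ell}g_i\,a_{t-i}.\tag{2.1}$$
Here $a_t$ is the effect of departing from the equilibrium action, with $a_t=0$ for $t\le0$. The vector $X^0_t$ is the value that the regressors would take in equilibrium. The $g_i$ are fixed vectors, and $T(b)'g_0=0$ for all $b$, so that (2.1) is recursive.

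**Assumption 2.1.** *(a) The sequence $(X^0_t,\varepsilon_t)_{t\in\mathbb Z}$ is stationary, has finite moments of all orders, and is adapted to a filtration $(\mathcal F_t)$. Its date $t$ value is independent of $\mathcal F_{t-\ell-1}$, and $\mathsf EX^0_tX^{0\prime}_t=I$. The shock $\varepsilon_t$ has mean 0 and variance 1, and is independent of $\mathcal F_{t-1}\vee\sigma(X^0_t)$.*

*(b) The map $T$ is $C^2$ near $0$, with $T(0)=0$ and*
$$J:=DT(0)=\begin{pmatrix}J_0&J_1\\0&\alpha I_K\end{pmatrix},$$
*where $\alpha<1$ and the eigenvalues of $J_0$ have real parts less than 1.*

The normalization of second moments is harmless, since Gram–Schmidt orthogonalization preserves a nested menu. Part (b) says that the equilibrium is E-stable and that the irrelevant regressors have a common feedback coefficient. Section 4 verifies it in both of the economies studied by Cho and Kasa (2006).

**2.2. Estimation and Validation.** Given a gain $\eta\in(0,1)$, the agent updates
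$$(R_t,m_t,v_t)=(1-\eta)(R_{t-1},m_{t-1},v_{t-1})+\eta\,(X_tX_t',\,X_ty_t,\,y_t^2),\tag{2.2}$$
starting from a fixed positive definite second moment matrix for $(X,y)$. Let $\hat b_{k,t}$ minimize $v_t-2b'm_t+b'R_tb$ over vectors whose last $K-k$ entries vanish, and let $\hat\sigma^2_{k,t}$ be the minimum. This is constant gain least squares for model $k$. Its score is
$$\mathrm{IC}_{k,t}=\frac2\eta\log\hat\sigma^2_{k,t}+c_k,\qquad 0=c_0\le c_1\le\cdots.$$
The squared weights in (2.2) sum to about $\eta/2$, so $2/\eta$ is the effective sample size and AIC is $c_k=2k$. An agent who took the sample size to be $1/\eta$ would have $c_k=4k$.

Let $\kappa_t$ be the model in use, with an arbitrary initial value, and let $\rho\ge0$. If $\mathrm{IC}_{\kappa_{t-1},t}-\min_k\mathrm{IC}_{k,t}<\rho$, then $\kappa_t=\kappa_{t-1}$. Otherwise $\kappa_t$ is the smallest minimizer. The agent acts on
$$b_t=\Pi\,\hat b_{\kappa_t,t},$$
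where $\Pi$ is the projection onto a ball of fixed radius $r$ around $0$. Throughout, $r$ is small enough for Lemma 3.1 below. It does not shrink with $\eta$.

As in Cho and Kasa (2006), time goes to infinity before the gain goes to zero.

**Definition 2.2.** *Let $p^{\eta,\rho}$ denote any limit point, as $N\to\infty$, of the vector with entries $N^{-1}\sum_{t=1}^N\mathsf P(\kappa_t=k)$. A long-run distribution with threshold $\rho$ is any limit of $p^{\eta_n,\rho_n}$ with $\eta_n\to0$ and $\rho_n\to\rho$.*

Long-run distributions exist by compactness.

## 3. Analysis

We first reduce the validation dynamics to a diffusion. The method is that of Kushner and Yin (1997), but model switching makes the dynamics discontinuous, so we give the argument.

**Lemma 3.1.** *There is $\bar r>0$, depending only on the economy (2.1), such that the following holds if $0<r\le\bar r$ and $\rho$ stays bounded. There are $\bar C$ and $t_0(\eta)$ such that*
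$$\mathsf E|m_t|^2+\mathsf E|b_t|^2\le\bar C\eta$$
*for small $\eta$ and $t\ge t_0(\eta)$. Moreover, $X_t-X_t^0$, $R_t-I$ and $v_t-1$ tend to zero in every $L^p$, $p<\infty$, as $\eta\to0$, uniformly in $t\ge t_0(\eta)$.*

*Proof.* Constants $C$ depend only on the economy. Constants $C'$ may also depend on $r$, the penalty, the initial condition and the bound on $\rho$. Put $\zeta_t=1+|X^0_t|^2+\varepsilon_t^2$ and $\xi_t=\sum_{j\ge0}2^{-j}\zeta_{t-j}$. By (2.1),
$$|a_t|\le C|b_{t-1}|\Big(|X^0_t|+\sum_{i=1}^\ell|a_{t-i}|\Big).$$
Since $\xi_{t-i}\le2^i\xi_t$, induction gives $|a_t|\le\xi_t^{1/2}$ for small $r$. Hence
$$|a_t|\le C|b_{t-1}|\xi_t^{1/2},\qquad|X_t-X_t^0|\le Cr\xi_t^{1/2}.\tag{3.3}$$
In particular, $m_t$ is bounded and $m_t-m_{t-j}=O(j\eta)$ in every $L^p$, where $m_t=m_0$ for $t<0$.

Discounted averages of $X^0X^{0\prime}$, $\varepsilon^2$ and $\zeta$ are eventually within $O(\sqrt\eta)$ of their means in every $L^p$. This follows by splitting each into $\ell+1$ sums of independent terms. By Minkowski's inequality, the same holds for $\xi$. Thus, for large $t$, the event $\Omega_t=\{|R_t-I|+|v_t-1|\le Cr\}$ fails with probability at most $C'\eta^2$.

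The model in use always satisfies $\mathrm{IC}_{\kappa_t,t}\le\mathrm{IC}_{K,t}+\rho$. Therefore
$$(\hat b_{\kappa_t,t}-\hat b_{K,t})'R_t(\hat b_{\kappa_t,t}-\hat b_{K,t})=\hat\sigma^2_{\kappa_t,t}-\hat\sigma^2_{K,t}\le C'\eta v_t.$$
As $\hat b_{K,t}=R_t^{-1}m_t$, we get $|b_t-\Pi m_t|\le Cr|m_t|+C'\sqrt\eta$ on $\Omega_t$. Together with (3.3) and $|T(b)-Jb|\le Cr|b|$, this gives
$$m_t-m_{t-1}=\eta\big(-m_{t-1}+X^0_tX^{0\prime}_tJ\,\Pi m_{t-1}+e_t+X_t\varepsilon_t\big),\tag{3.4}$$
where $|e_t|\le\xi_t\big(Cr|m_{t-1}|+C'\sqrt\eta+C'\mathbf 1_{\Omega_{t-1}^c}\big)$.

Choose $Q$ positive definite with $Q(J-I)+(J-I)'Q=-I$. Since $\Pi m=sm$ for some $s\in(0,1]$,
$$2m'Q(J\Pi m-m)=-s|m|^2-2(1-s)m'Qm\le-\mu|m|^2,$$
where $\mu>0$ depends only on $J$.

Now expand $\mathsf Em_t'Qm_t$ using (3.4). The term $X_t\varepsilon_t$ is a martingale difference. In the cross term, replacing $X^0_tX^{0\prime}_t$ by $I$ changes the expectation by $O(\eta^2)$, as one sees by substituting $m_{t-\ell-1}$ for $m_{t-1}$ and using independence. The same substitution, with $m_{t-j-\ell-1}$ in the $j$th term of $\xi_t$, gives $\mathsf E\xi_t|m_{t-1}|^2\le C\mathsf E|m_{t-1}|^2+C'\eta$. Young's inequality then gives $\mathsf E|m_{t-1}||e_t|\le Cr\mathsf E|m_{t-1}|^2+C'\eta$. Altogether,
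$$\mathsf Em_t'Qm_t\le\mathsf Em_{t-1}'Qm_{t-1}-\eta(\mu-Cr)\mathsf E|m_{t-1}|^2+C'\eta^2.$$
If $Cr\le\mu/2$, the bound on $m_t$ follows, and so does the bound on $b_t$. Since $b_t$ is bounded, (3.3) shows that $a_t\to0$ in every $L^p$. The remaining claims follow from (2.1) and (2.2), after enlarging $t_0(\eta)$. □

For $z\in\mathbb R^K$, write
$$S_k(z)=\sum_{i\le k}z_i^2-c_k,\qquad M(z)=\max_{0\le k\le K}S_k(z).$$

**Definition 3.2.** *A validation diffusion with threshold $\rho$ is an adapted pair $(Z,\kappa)$, on a filtered space with a Brownian motion $W$, such that*
$$dZ_i=-\big(1-\alpha\mathbf 1\{i\le\kappa\}\big)Z_i\,ds+\sqrt2\,dW_i,\qquad i=1,\dots,K.\tag{3.5}$$
*If $\rho=0$, then $\kappa$ is the smallest maximizer of $S_k(Z)$. If $\rho>0$, then $\kappa$ is right continuous with finitely many jumps on bounded intervals, $M(Z)-S_\kappa(Z)\le\rho$ at all times, and $S_j(Z)=M(Z)=S_k(Z)+\rho$ at each jump from $k$ to $j$.*

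**Lemma 3.3.** *Let $p$ be a long-run distribution with threshold $\rho$. For every function $f$ and horizon $\bar s>0$, there is a validation diffusion with threshold $\rho$ and $\mathsf E|Z(0)|^2\le2\bar C$ such that*
$$\sum_kp_kf(k)\le\frac1{\bar s}\,\mathsf E\int_0^{\bar s}f(\kappa(s))\,ds.$$

*Proof.* Take $\eta_n,\rho_n$ as in Definition 2.2, and divide time into blocks of $\lfloor\bar s/\eta_n\rfloor$ periods. We can choose blocks starting at $t_n>t_0(\eta_n)$ on which the average of $\mathsf Ef(\kappa_t)$ is at least $\sum p_kf(k)-o(1)$. Rescale time by $t=t_n+\lfloor s/\eta_n\rfloor$, and drop the index $n$.

Let $w_t=\sqrt{2/\eta}\,m_t$, and let $z_t$ be its last $K$ entries. Then
$$w_t-w_{t-1}=\eta\Big(-w_{t-1}+X_tX_t'\sqrt{2/\eta}\;T(b_{t-1})\Big)+\sqrt{2\eta}\,X_t\varepsilon_t.\tag{3.6}$$
By Lemma 3.1 and the law of large numbers, $\eta\sum X_tX_t'$ and $\eta\sum X_tX_t'\varepsilon_t^2$ converge to $sI$. By the martingale central limit theorem, $\sqrt\eta\sum X_t\varepsilon_t$ converges to a Brownian motion $W$.

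The bracket in (3.6) is bounded in $L^{3/2}$. Hence $w$ is tight, and each limit is $\sqrt2W$ plus an absolutely continuous process. The same reasoning applied to (2.2), with Lemma 3.1, gives $R\to I$ and $v\to1$ locally uniformly in probability. The least squares formulas now yield, in the same sense,
$$\mathrm{IC}_{0,t}-\mathrm{IC}_{k,t}=S_k(z_t)+o(1),\qquad\sqrt{2/\eta}\;T(b_t)=JP_{\kappa_t}w_t+o(1),\tag{3.7}$$
where $P_k$ sets the last $K-k$ entries to zero. We pass to a subsequence and use Skorokhod's representation to make the convergence almost sure. Call the limit of the last $K$ entries $Z$.

Suppose $\rho=0$. By the occupation times formula, each $Z_i$ is nonzero at almost every time. For $j\ne k$, the quadratic variation of $S_j(Z)-S_k(Z)$ therefore has an almost everywhere positive density. A second use of the formula shows that ties occur on a closed null set of times. Off this set, (3.7) forces $\kappa_t$ to agree locally with the unique maximizer for large $n$.

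Suppose $\rho>0$. Between consecutive switches, the gap between the current and the best score travels from $0$ to at least $\rho_n$. By (3.7) and continuity of $Z$, switches on a bounded interval stay a positive distance apart. So the rescaled $\kappa_t$ is tight in $L^1_{\rm loc}$, and we include it in the representation. Its limit is a step function with the properties in Definition 3.2, and convergence is locally uniform away from $0$ and the jump times.

In both cases, $JP_{\kappa_t}w_t$ is locally bounded and converges locally uniformly off a closed null set. The matrices $X_tX_t'$ are positive semidefinite and $\eta\sum X_tX_t'\to sI$, so the accumulated drift in (3.6) converges to $\int(-w+JP_\kappa w)\,ds$. By uniform integrability, $W$ is a martingale, and hence a Brownian motion, for the filtration of the limit processes. The last $K$ rows of the limit equation are (3.5). Bounded convergence and Fatou's lemma finish the proof. □

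Let $\mu_k$ be the stationary law of (3.5) when the model is frozen at $k$. Under $\mu_k$ the $z_i$ are independent centered Gaussians, with variance $1/(1-\alpha)$ for $i\le k$ and variance 1 for $i>k$. Then
$$q_k=\mu_k(S_k=M)$$
is the probability that model $k$ passes the zero threshold test on its own data.

**Proposition 3.4.** *Under Assumption 2.1, the long-run distribution with threshold $0$ is unique, and*
$$p_k=\frac{(1-\alpha)^{-k/2}e^{-\alpha c_k/2}\,q_k}{\int e^{\alpha M/2}\,d\mu_0}.\tag{3.8}$$

*Proof.* Because $\kappa$ maximizes $S_k$, the drift in (3.5) equals $-\nabla U$ away from ties, where
$$U(z)=\tfrac12|z|^2-\tfrac\alpha2M(z)=\tfrac{1-\alpha}2|z|^2+h(z),\qquad h(z)=\tfrac\alpha2\min_k\Big(c_k+\sum_{i>k}z_i^2\Big).$$
The minimum lies in $[0,c_K]$, so $h$ is bounded and Lipschitz. By Girsanov's theorem, the law of $Z$ is determined by $Z(0)$. On $[0,1]$ it has a density with respect to an Ornstein–Uhlenbeck law, and the second moment of this density is uniformly bounded.

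The diffusion is reversible with respect to $\nu\propto e^{-U}dz\propto e^{\alpha M/2}d\mu_0$. It has a spectral gap, because a bounded change of potential preserves the Gaussian Poincaré inequality (Holley and Stroock (1987)). Both facts are standard for smooth $h$. They pass to our $h$ by mollification, since the Girsanov densities converge.

The Ornstein–Uhlenbeck transition density at time 1, relative to its stationary law, is bounded locally uniformly in the starting point. So the density of $Z(1)$ is bounded in $L^2(\nu)$, locally uniformly in $Z(0)$. Hence the law of $Z(s)$ converges to $\nu$ in total variation, uniformly over initial laws with $\mathsf E|Z(0)|^2\le2\bar C$.

Lemma 3.3 with $f=\pm\mathbf 1_{\{k\}}$ and $\bar s\to\infty$ gives $p_k=\nu(S_k=M)$. Finally,
$$e^{\alpha S_k/2}d\mu_0=(1-\alpha)^{-k/2}e^{-\alpha c_k/2}d\mu_k,$$
which gives (3.8). □

Now take a linear penalty $c_k=ck$, and define
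$$c^*(\alpha)=\int_0^1\frac{ds}{1-\alpha s}=\frac1\alpha\log\frac1{1-\alpha},\qquad\lambda=\frac{e^{-\alpha c/2}}{\sqrt{1-\alpha}}=e^{\alpha(c^*-c)/2},$$
with $c^*(0)=1$. Let $A_k$ be the probability that a random walk with steps $\chi^2_1/(1-\alpha)-c$ is positive at times $1,\dots,k$. Let $B_k$ be the probability that a walk with steps $\chi_1^2-c$ is negative at those times. Set $A_0=B_0=1$. Sparre Andersen's identity (Feller (1971, Section XII.7)) gives
$$\sum_{k\ge0}A_ks^k=\exp\sum_{n\ge1}\frac{s^n}n\mathsf P\big(\chi^2_n>(1-\alpha)cn\big),\qquad\sum_{k\ge0}B_ks^k=\exp\sum_{n\ge1}\frac{s^n}n\mathsf P\big(\chi^2_n<cn\big).\tag{3.9}$$

**Proposition 3.5.** *Suppose Assumption 2.1 holds, $c_k=ck$ with $c>1$, and the threshold is $0$. Then*
$$p_k\propto\lambda^kA_kB_{K-k}.\tag{3.10}$$
*As $K\to\infty$ with $\alpha$ and $c$ fixed:*

*(i) If $c>c^*(\alpha)$, then $p_k\to\lambda^kA_k\big/\sum_{j\ge0}\lambda^jA_j$, and $p_k$ decays exponentially in $k$, uniformly in $K$.*

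*(ii) If $c=c^*(\alpha)$, then $\sum_k|p_k-1/(K+1)|\to0$.*

*(iii) If $c<c^*(\alpha)$, then $p_{K-k}\to\lambda^{-k}B_k\big/\sum_{j\ge0}\lambda^{-j}B_j$, and $p_{K-k}$ decays exponentially in $k$, uniformly in $K$.*

*Proof.* Up to a null set, model $k$ is best when all the sums $S_k-S_{k-n}$ are positive and all the sums $S_{k+n}-S_k$ are negative. These two events involve disjoint coordinates, so $q_k=A_kB_{K-k}$. This proves (3.10). Since $c>1$, the second walk has negative drift, and $B_k\downarrow B_\infty>0$.

In case (i), $\lambda^kA_k$ decays exponentially. For $\alpha>0$ this holds because $\lambda<1$. For $\alpha\le0$, the change of measure above gives
$$\lambda^kA_k\le\int_{S_k>0}e^{\alpha S_k/2}d\mu_0\le\mathsf P(\chi_k^2>ck).$$
The claims follow from $B_\infty\le B_{K-k}\le1$ and dominated convergence.

In the other cases $c^*\ge c>1$, so $\alpha>0$ and $c\le c^*<1/(1-\alpha)$. The first walk then has positive drift, and $A_k\downarrow A_\infty>0$. In case (ii), $\lambda=1$ and $\sum_k|A_kB_{K-k}-A_\infty B_\infty|=o(K)$. In case (iii), $\lambda>1$ and $p_{K-k}\propto\lambda^{-k}B_kA_{K-k}$, so dominated convergence applies again. □

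Since $c^*(\alpha)\to\infty$ as $\alpha\to1$, no constant charge per regressor keeps the model small in every E-stable economy. We can say exactly which penalties do.

**Corollary 3.6.** *Fix a penalty sequence $(c_k)_{k\ge0}$. The distributions (3.8) are tight as $K\to\infty$ for every $\alpha\in(0,1)$ if and only if $c_k/k\to\infty$.*

*Proof.* For $\alpha>0$, the denominator of (3.8) is at least $\max_j\int e^{\alpha S_j/2}d\mu_0$. Hence
$$p_k\le\exp\Big\{\frac\alpha2\Big[(c^*k-c_k)-\max_{j\le K}(c^*j-c_j)\Big]\Big\}.\tag{3.11}$$
The maximum is nonnegative, so $c_k/k\to\infty$ gives a summable bound that is free of $K$. Otherwise, choose $\alpha$ with $c^*(\alpha)>\liminf c_k/k$. The maximum then diverges, and $p_k\to0$ for every $k$. □

## 4. Examples

**4.1. No Feedback.** If $\alpha=0$, then $\lambda=1$ and $p_k=A_kB_{K-k}$. This is the generalized arc sine law of Woodroofe (1982). Under AIC, the smallest model is used a fraction $B_K\ge B_\infty\approx0.712$ of the time.

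**4.2. The Cobweb Model.** Let the price be
$$P_t=\alpha P^e_t+\beta'X_t+\varepsilon_t,\qquad\alpha<1.$$
Here $(X_t,\varepsilon_t)$ is i.i.d. standard Gaussian, $X_t$ is observed before the forecast $P^e_t$ is made, and the last $K$ entries of $\beta$ vanish. Write $P^e_t=(\beta/(1-\alpha)+b_{t-1})'X_t$ and $y_t=P_t-\beta'X_t/(1-\alpha)$. Then (2.1) holds with $T(b)=\alpha b$ and $g_i=0$.

For AIC the transition occurs at the positive root of $1-\alpha=e^{-2\alpha}$, namely $\alpha\approx0.797$. For $c=4$ it occurs at $\alpha\approx0.980$.

The probability of passing the test is a poor guide to which model is used. Take AIC, a zero threshold and $\alpha=0.9$. The smallest model passes on its own data with probability above $0.71$. Every other model passes with probability at most $A_1<0.66$. Yet (3.11) gives $p_0\le1.28^{-K}$, which is below one percent at $K=20$.

An individual forecaster has no reason to correct this outcome. When the market acts on $b$, forecasting with $b$ leaves a systematic error of $(\alpha-1)b'X_t$, while the equilibrium forecast leaves $\alpha b'X_t$. For $\alpha>1/2$ the overfitted forecast is better, even out of sample.

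**4.3. Sargent (1999).** The government chooses a target $x_t$ to minimize $\mathsf E\sum\delta^t(\pi_t^2+u_t^2)$, where $0<\delta<1$. Inflation and unemployment actually follow
$$\pi_t=x_t+v_{2t},\qquad u_t=u^*-\theta(\pi_t-x_t)+v_{1t}.$$
The shocks are independent Gaussian white noises with variances $\sigma_1^2,\sigma_2^2>0$, and $\theta>0$. In the self-confirming equilibrium, $x_t=\bar\pi:=\theta u^*$.

Fix a list of $K$ distinct lags of $\pi$ or $u$, in which each lag is preceded by all shorter lags of the same variable. Model $k$ regresses $u_t$ on a constant, $\pi_t$, and the first $k$ entries of the list. Each period, the government optimizes as if its current estimates were permanent.

**Proposition 4.1.** *This economy satisfies Assumption 2.1 with $d=2$ and $\alpha=\theta^2/(1+\theta^2)$. Hence*
$$c^*=(1+\theta^{-2})\log(1+\theta^2),$$
*whatever the discount factor, the natural rate and the shock variances.*

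*Proof.* Let $L_t$ be the vector of lags, net of their equilibrium means. Write the perceived law as
$$u_t=u^*+\beta_0+(\beta_1-\theta)(\pi_t-\bar\pi)+\beta_2'L_t+\text{noise}.$$
The government faces a discounted linear quadratic problem with state $(1,L_t)$. At $\beta=0$ the problem is static, and the closed loop matrix has eigenvalues $0$ and $1$. Since $\delta<1$, the implicit function theorem applies to the Riccati equation. The resulting rule is optimal, because any policy with finite loss makes the state square summable after discounting. Thus $x_t$ is affine in $L_t$, with coefficients that are smooth in $\beta$ near $0$.

Let $d_j$ be the perceived response of $u_{t+j}$ to $x_t$, holding later targets fixed, and let $\hat{\mathsf E}$ be the government's expectation. The first order condition is
$$x_t+(\beta_1-\theta)\hat{\mathsf E}u_t+\sum_{j\ge1}\delta^jd_j\hat{\mathsf E}u_{t+j}=0.$$
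For given $L_t$, we have $\sum_{j\ge1}\delta^j|d_j|=O(|\beta_2|)$ and $\hat{\mathsf E}u_{t+j}=u^*+O(|\beta|)$ uniformly in $j$. Therefore
$$(1+\theta^2)(x_t-\bar\pi)=\theta(\beta_0+\beta_2'L_t)-u^*\Big(\beta_1+\sum_{j\ge1}\delta^jd_j\Big)+O(|\beta|^2).$$
The actual law can be written as
$$u_t-u^*+\theta(\pi_t-\bar\pi)=\theta(x_t-\bar\pi)+v_{1t}.\tag{4.12}$$
To first order, the right side has coefficient $\alpha\beta_2$ on $L_t$ and zero on $\pi_t$. Its intercept is $\alpha\beta_0$ plus a linear function of $(\beta_1,\beta_2)$. So the Jacobian has the required form, and $J_0$ has eigenvalues $\alpha$ and $0$.

Finally, divide (4.12) by $\sigma_1$ to define $y_t$, $a_t$ and $\varepsilon_t$. Take $X_t=(1,(\pi_t-\bar\pi)/\sigma_2,\Gamma L_t)$, where the lower triangular matrix $\Gamma$ whitens the equilibrium lags. This preserves the form of the Jacobian, and gives (2.1) and Assumption 2.1(a). □

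Under AIC, the critical slope is $\theta\approx1.98$. The effect of feedback is already visible with the two lags that Cho and Kasa (2006) simulate. With a zero threshold, (3.9) and (3.10) give the following rounded frequencies.

| | no lags | one lag | two lags |
|---|---|---|---|
| no feedback | 0.79 | 0.13 | 0.08 |
| $\theta=1$ | 0.66 | 0.19 | 0.14 |
| $\theta=2$ | 0.46 | 0.26 | 0.28 |
| $\theta=3$ | 0.31 | 0.28 | 0.41 |

## 5. Validation with a Large Threshold

When $\rho>0$, the model in use is no longer a function of $Z$, and the gradient structure behind Proposition 3.4 is lost. One might hope that an agent who demands strong evidence before switching is protected against overfitting. We show that he faces the same critical penalty.

**Proposition 5.1.** *Suppose Assumption 2.1 holds with $0<\alpha<1$, and $c_k=ck$ with $c>1$ and $c\ne c^*(\alpha)$. There are $\bar\rho,\gamma,D>0$, depending only on $(\alpha,c)$, such that for every $K$, every long-run distribution with threshold $\rho\ge\bar\rho$ satisfies*
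$$\sum_kp_ke^{\gamma k}\le e^{D\rho}\quad\text{if }c>c^*,\qquad\qquad\sum_kp_ke^{\gamma(K-k)}\le e^{D\rho}\quad\text{if }c<c^*.$$

The mean distance from the relevant end of the menu is therefore at most $D\rho/\gamma$, however long the menu is. In the first case a margin of order $\rho$ is unavoidable, because model $K$ is never rejected when $cK<\rho$.

The proof compares how easily evidence accumulates for adding and for dropping a block of regressors. While model $k$ is in use, $S_j-S_k$ is a *block process* of size $n=|j-k|$:
$$H=\sigma(|Y|^2-cn),\qquad dY=-aY\,ds+\sqrt2\,dW\quad\text{in }\mathbb R^n.$$
Here $(\sigma,a)=(1,1)$ if $j>k$, and $(\sigma,a)=(-1,1-\alpha)$ if $j<k$. Under the stationary law of $Y$,
$$\mathsf Ee^{\alpha H/2}=\lambda^{\sigma n}.\tag{5.13}$$
This reciprocity between the two directions is why $c^*$ reappears. Call the block *hard* if $\lambda^\sigma<1$ and *easy* if $\lambda^\sigma>1$. Put $\Lambda=|\log\lambda|>0$. In this section, constants depend only on $(\alpha,c)$, and $\|\cdot\|_p$ is the $L^p$ norm.

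**Lemma 5.2.** *There are $\omega\in(0,\alpha/8)$ and $C$ such that, with $\gamma=\omega\Lambda/(2\alpha)$, for all $n\ge1$, all $\Theta\ge1$ and every starting point,*
$$\Big\|\sup_{s\le\Theta}e^{\omega H(s)}\Big\|_2\le2e^{\omega H(0)}+C\,\Theta^{2\omega/\alpha}\times\begin{cases}e^{-2\gamma n}&\text{for a hard block,}\\e^{6\gamma n}&\text{for an easy block.}\end{cases}$$

*Proof.* The generator $\mathcal L$ of $Y$ satisfies
$$\mathcal Le^{xH}=2\sigma x\big[n-(a-2\sigma x)|Y|^2\big]e^{xH}.$$
Let $h_n$ be the value of $H$ at $|Y|^2=n/(a-8\sigma\omega)$. Then $e^{4\omega H}$ is a supermartingale until $H$ first lies at or below $h_n$. Up to that time, the probability that $H$ exceeds $H(0)+x$ is at most $e^{-4\omega x}$. This part of the path therefore contributes at most $\sqrt2e^{\omega H(0)}$ to the norm.

The process $H$ is a one-dimensional diffusion, so it is stochastically increasing in its starting point. The rest of the path is thus dominated by the stationary process conditioned on $H(0)\ge h_n$. As $\omega\to0$, $h_n/n$ approaches the stationary mean of $H/n$. By Cramér's theorem, we can fix $\omega$ so small that the conditioning event has probability at least $C^{-1}e^{-\Lambda n/4}$ for all $n$.

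For the stationary process, apply Itô's formula and Doob's inequality to $f=e^{\alpha H/4}$:
$$\mathsf E\sup_{s\le1}f^2\le C\,\mathsf E\big[f^2+(\mathcal Lf)^2+|\nabla f|^2\big]\le Cn^2\lambda^{\sigma n}.$$
The last step uses (5.13) and the fact that weighting by $f^2$ leaves $Y$ Gaussian, with coordinate variance $1/(a-\sigma\alpha)$. Summing over unit intervals, the conditioned process satisfies
$$\mathsf E\sup_{s\le\Theta}e^{\alpha H/2}\le C\Theta\lambda^{\sigma n}e^{\Lambda n/2}.$$
By Jensen's inequality, its contribution to the norm is at most this quantity raised to the power $2\omega/\alpha$. □

**Lemma 5.3.** *There are $\omega_1\in(0,\alpha/2)$ and $D_0>0$ such that the following holds for all large $\rho$, with $\Theta=e^{\omega_1\rho}$ and $N=\lceil D_0\rho\rceil$.*

*(a) An easy block of size $N$ with $|Y(0)|\le e^{\rho^2}$ satisfies $\mathsf P(\sup_{s\le\Theta}H(s)\le\rho)\le e^{-4\rho}$.*

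*(b) A hard block of any size $n$ with $H(0)\le\rho$ satisfies $\|e^{\omega H(\Theta)}\|_2\le e^{-2\gamma n}$.*

*Proof.* (a) Let $\mathcal I$ be the Cramér rate function of the stationary $H/n$. By (5.13) and Legendre duality, $\sup_x(\alpha x/2-\mathcal I(x))=\Lambda>0$. So there are $0<x'<x$ with $\mathcal I(x)<\alpha x'/2$. Take $D_0=1/x'$. By Cramér's theorem, for large $\rho$ the stationary probability of $H>\rho+1$ is at least $e^{-\omega'\rho}$, for some $\omega'\in(0,\alpha/2)$. Fix $\omega_1\in(\omega',\alpha/2)$.

With $\Delta=\rho^3$, write
$$Y(i\Delta)=e^{-a\Delta}Y((i-1)\Delta)+(1-e^{-2a\Delta})^{1/2}\zeta_i,$$
where the $\zeta_i$ are independent draws from the stationary law. Except with probability $o(e^{-4\rho})$, we have $|\zeta_i|\le e^\rho$ for all $i\le\Theta/\Delta$. In that event, $|Y(i\Delta)|^2$ is within 1 of $|\zeta_i|^2$ for all these $i$. The probability that none of these $\zeta_i$ gives $H>\rho+1$ is at most $\exp(-e^{-\omega'\rho}\lfloor\Theta/\Delta\rfloor)=o(e^{-4\rho})$.

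(b) With $v=(1-e^{-2a\Theta})/a$, a Gaussian integral gives
$$\mathsf Ee^{\alpha H(\Theta)/2}=e^{-\sigma\alpha cn/2}(1-\sigma\alpha v)^{-n/2}\exp\frac{\sigma\alpha e^{-2a\Theta}|Y(0)|^2}{2(1-\sigma\alpha v)}.$$
If $\sigma=-1$, the last factor is at most 1. If $\sigma=1$, then $|Y(0)|^2\le(c+\rho)n$. In either case, the expression is at most $(\lambda^\sigma+o(1))^n\le e^{-\Lambda n/2}$ for large $\rho$, uniformly in $n$. Apply Jensen's inequality. □

*Proof of Proposition 5.1.* If $c<c^*$, number the models and the coordinates in reverse order. In both cases, $S_j-S_k$ is then a hard block for $j>k$ and an easy block for $j<k$, and we must bound $\sum p_ke^{\gamma k}$.

Call $(k,z)$ *admissible* if $M(z)-S_k(z)\le\rho$. A validation diffusion visits only admissible states. Define
$$V(k,z)=\sum_{j=0}^Ke^{\gamma j+\omega(S_j(z)-S_k(z))}\Phi_j(z),\qquad\Phi_j(z)=\begin{cases}1+\sum_{i\le j}e^{-\gamma(j-i)/2}z_i^2&\text{if }c>c^*,\\1&\text{if }c<c^*.\end{cases}$$
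Then $V(k,z)\ge e^{\gamma k}\Phi_k(z)\ge1$. Every switch, up or down, multiplies $V$ by exactly $e^{-\omega\rho}$. The factor $\Phi_j$ accounts for very large coefficients, which delay the removal of a regressor.

The following bounds are immediate from the definitions. The second and third hold at admissible states, the third for $k\ge N$:
$$\Phi_{k-n}\le e^{\gamma n/2}\Phi_k,\qquad\Phi_{k+n}\le(1+cn+\rho)\Phi_k,\qquad\sum_{k-N<i\le k}z_i^2\le e^{\gamma N/2}\Phi_k+cN+\rho.\tag{5.14}$$

Start from an admissible $(k,z)$, write $V=V(k,z)$, and let $\tau$ be the time of the first switch. Let $\bar Z$ solve (3.5) with the model frozen at $k$, so that $\bar Z=Z$ up to $\tau$. Each $\bar Z_i$ is an exponentially damped $z_i$ plus an Ornstein–Uhlenbeck process started at zero. The supremum of the latter over any unit interval has a Gaussian tail. A union bound and Minkowski's inequality give, for large $\rho$,
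$$\Big\|\sup_{s\le\Theta}\Phi_j(\bar Z(s))\Big\|_2\le C\rho\,\Phi_j(z),\qquad\|\Phi_k(\bar Z(\Theta))\|_4\le C\big(1+e^{-\rho}\Phi_k(z)\big).\tag{5.15}$$
Let $V'$ be the value of $V(\kappa,Z)$ at time $\tau\wedge\Theta$. We claim that for large $\rho$, uniformly in $K$ and $(k,z)$,
$$\mathsf EV'\le\tfrac12V+e^{D_1\rho}\,\mathsf P(\tau>\Theta)\tag{5.16}$$
for some constant $D_1$.

*A switch occurs.* On $\{\tau\le\Theta\}$ we have $V'=e^{-\omega\rho}V(k,\bar Z(\tau))$. Since $\omega_1<\alpha/2$, there is a constant $\epsilon>0$ with
$$e^{-\omega\rho}\Theta^{2\omega/\alpha}=e^{-12\gamma\epsilon\rho}.$$
Bound the terms with $j\ge k-\epsilon\rho$ by the Cauchy–Schwarz inequality, Lemma 5.2 and (5.15). The parts of the lemma's bound that involve $H(0)$ contribute at most $C\rho e^{-\omega\rho}V$ in total. By (5.14), the remaining parts contribute at most $C\rho^2e^{-12\gamma\epsilon\rho}V$ for $j>k$, and at most $C\rho e^{-6\gamma\epsilon\rho}V$ for $k-\epsilon\rho\le j<k$.

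For $j<k-\epsilon\rho$, use $S_j-S_k\le\rho$ at time $\tau$. By (5.14) and (5.15), these terms contribute at most $C\rho e^{-\gamma\epsilon\rho/2}V$. Hence $\mathsf E[V';\tau\le\Theta]\le V/4$ for large $\rho$.

*No switch occurs.* On $\{\tau>\Theta\}$ the state $(k,\bar Z(\Theta))$ is admissible. Evaluating at $\bar Z(\Theta)$ and using (5.14),
$$V'\le e^{\gamma k}\Phi_k\Big[Ce^{\omega\rho}+\sum_{n=1}^{K-k}(1+cn+\rho)e^{\gamma n+\omega(S_{k+n}-S_k)}\Big].$$
By Lemma 5.3(b), the bracket has $L^2$ norm at most $Ce^{\omega\rho}$. Hölder's inequality and (5.15) give
$$\mathsf E[V';\tau>\Theta]\le Ce^{\omega\rho+\gamma k}\big(1+e^{-\rho}\Phi_k(z)\big)\,\mathsf P(\tau>\Theta)^{1/4}.$$
There are three cases.

- If $\Phi_k(z)\ge e^\rho$, this is at most $Ce^{(\omega-1)\rho}V\le V/4$.
- If $\Phi_k(z)<e^\rho$ and $k\ge N$, then by (5.14), Lemma 5.3(a) applies to $S_{k-N}-S_k$. So $\mathsf P(\tau>\Theta)\le e^{-4\rho}$, and the same bound holds.
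- If $\Phi_k(z)<e^\rho$ and $k<N$, Young's inequality gives the bound $\frac14+e^{D_1\rho}\mathsf P(\tau>\Theta)$.

Since $V\ge1$, this proves (5.16).

*Iteration.* Let $s_0=0$, and let $s_{i+1}$ be the earlier of $s_i+\Theta$ and the first switch after $s_i$. Then $s_i\to\infty$. Let $V_i$ be the value of $V(\kappa,Z)$ at $s_i$. By the strong Markov property of $W$, (5.16) holds conditionally at each $s_i$. At most $\bar s/\Theta+1$ of the intervals that begin before $\bar s$ can end without a switch. Summing (5.16) over finitely many $i$ and then passing to the limit gives
$$\sum_i\mathsf E[V_i;s_i<\bar s]\le2\mathsf EV_0+2e^{D_1\rho}(\bar s/\Theta+1).$$
Each interval has length at most $\Theta$, and $e^{\gamma\kappa}\le V_i$ on $[s_i,s_{i+1})$. Therefore
$$\frac1{\bar s}\,\mathsf E\int_0^{\bar s}e^{\gamma\kappa(s)}ds\le\frac{2\Theta\,\mathsf EV_0}{\bar s}+2e^{D_1\rho}\Big(1+\frac\Theta{\bar s}\Big).$$
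For fixed $K$ and $\rho$, $\mathsf EV_0$ is bounded over initial laws with $\mathsf E|Z(0)|^2\le2\bar C$. Lemma 3.3 with $\bar s\to\infty$ now gives $\sum p_ke^{\gamma k}\le2e^{D_1\rho}\le e^{D\rho}$. □

## 6. Concluding Remarks

An information criterion charges each regressor for the fit that it obtains by chance. A regressor that guides decisions also obtains fit by changing the data. On a long nested menu, near an E-stable equilibrium, this raises the minimal penalty from 1 to $-\log(1-\alpha)/\alpha$. The same value applies whether the agent switches at the slightest evidence or only at overwhelming evidence.

Several questions remain open. We have not located the transition for a fixed intermediate threshold, and the argument gives no reason for it to lie exactly at $c^*$ there. The projection facility excludes the large escapes of Cho, Williams, and Sargent (2002), so we say nothing about model choice during those episodes. Finally, if the feedback coefficient differs across regressors, the gradient structure fails even at a zero threshold, and a different method will be needed.

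## References

Ba, C. (2021): "Robust Model Misspecification and Paradigm Shifts," PIER Working Paper 21-018.

Birgé, L., and P. Massart (2007): "Minimal Penalties for Gaussian Model Selection," *Probability Theory and Related Fields*, 138, 33–73.

Branch, W. A., and G. W. Evans (2007): "Model Uncertainty and Endogenous Volatility," *Review of Economic Dynamics*, 10, 207–237.

Cho, I.-K., and K. Kasa (2006): "Learning and Model Validation," working paper, August.

——— (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82.

——— (2017): "Gresham's Law of Model Averaging," *American Economic Review*, 107, 3589–3616.

Cho, I.-K., N. Williams, and T. J. Sargent (2002): "Escaping Nash Inflation," *Review of Economic Studies*, 69, 1–40.

Evans, G. W., S. Honkapohja, T. J. Sargent, and N. Williams (2013): "Bayesian Model Averaging, Learning, and Model Selection," in *Macroeconomics at the Service of Public Policy*. Oxford University Press.

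Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 2nd edn.

Holley, R., and D. Stroock (1987): "Logarithmic Sobolev Inequalities and Stochastic Ising Models," *Journal of Statistical Physics*, 46, 1159–1194.

Jin, D. J. (2026): "Singular Equilibrium and Selection of Narratives," arXiv:2610.11615.

Kushner, H. J., and G. G. Yin (1997): *Stochastic Approximation Algorithms and Applications*. Springer.

Roynette, B., and M. Yor (2009): *Penalising Brownian Paths*. Springer.

Sargent, T. J. (1999): *The Conquest of American Inflation*. Princeton University Press.

Shibata, R. (1976): "Selection of the Order of an Autoregressive Model by Akaike's Information Criterion," *Biometrika*, 63, 117–126.

Woodroofe, M. (1982): "On Model Selection and the Arc Sine Laws," *Annals of Statistics*, 10, 1182–1194.

Wyart, M., and J.-P. Bouchaud (2007): "Self-Referential Behaviour, Overreaction and Conventions in Financial Markets," *Journal of Economic Behavior and Organization*, 63, 1–24.
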